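\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem*{theorem}{Theorem}

\title{The Edge Coupling in an Indefinite Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Momentum methods with large step sizes can settle into orbits of period two. Regis showed that these orbits, together with the fixed points, are the critical points of a \textit{phase-space edge coupling}, that the determinant and inertia of its Hessian reflect their stability, and that the coupling reduces to the Verlet action. We give a simpler proof. Heavy ball and Nesterov momentum are both exactly gradient descent on phase space, taken in a constant indefinite metric. The Hessian of the coupling therefore factors through the Jacobians of the update, and the determinant and inertia statements follow from this one factorization. The proof treats both methods at once and never computes the entries of a Jacobian.
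\end{abstract}

\section{Introduction}
\label{sec:intro}

At the edge of stability, an optimizer jumps back and forth across a valley of the loss \citep{cohen2021,cohen2022}. The simplest exact model of this motion is an orbit of period two. For gradient descent, \citet{litman2026} identified such orbits with critical points of a function of two iterates, the \emph{edge coupling}.

\citet{regis2026} constructed couplings for heavy ball and Nesterov momentum and related their Hessians to the two-step Jacobian $M$. The determinant of the Hessian is a positive multiple of $\det(M-I)$, and at a stable orbit the Hessian has equally many positive and negative eigenvalues.

That proof computes the two sides separately and then matches them. On one side, it multiplies out $M$ and row-reduces $M-\lambda I$ to a quadratic matrix pencil. On the other, it assembles a $4\times4$ block Hessian and takes a Schur complement. The two are joined by a specially chosen family of matrices with off-diagonal weight $(\lambda+\beta)/(\eta\sqrt\lambda)$, which is then studied as $\lambda\to\infty$. This is carried out for heavy ball. For Nesterov momentum the Hessian is computed again, and its relation to $M$ is stated without a derivation.

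Here we avoid computing either side. For both methods, the coupling $\cB$ and the update map $T$ satisfy
\begin{equation*}
\nabla_z\cB(z,z')=K\bigl(z'-T(z)\bigr)
\end{equation*}
with a \emph{constant, symmetric, invertible} matrix $K$. Differentiating this identity expresses the Hessian of $\cB$ directly in terms of the Jacobian of $T$.

\subsection{Contributions}

The theorem is due to Regis and is stated in \cref{sec:statement}. We contribute a shorter proof, in four steps:
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=2pt]
\item One matrix--vector product, which gives the identity above and the critical points (\cref{sec:coupling}).
\item One completed square, which is needed only for the position-space statements (\cref{sec:coordinates}).
\item One block factorization, which gives the determinant and the inertia (\cref{sec:hessian}).
\item A comparison with the Verlet action, for both methods (\cref{sec:action}).
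\end{itemize}
Beyond calculus and row operations, we use only Sylvester's law of inertia and the continuity of the eigenvalues of a symmetric matrix.

\section{Related Work}
\label{sec:related}

\textbf{Edge couplings.} The closest work is \citet{regis2026}. We take from it the couplings, the statement, the comparison with the Verlet action, and the idea of finding the inertia by deforming through nonsingular matrices. Our deformation is different: it is a line segment in phase space. For gradient descent, the gradient identity above is the computation behind Theorem~2.1 of \citet{litman2026}. \citet{regischewi2026} use edge couplings to derive continuous-time models, including models of momentum methods. For RMSProp they measure the displacement in the coupling with a positive-definite preconditioner. Our \cref{eq:B-metric} has the same form with an indefinite matrix.

\textbf{Hill's formula.} Identities between the Hessian of a discrete action and the multipliers of a periodic orbit go back to \citet{mackay1983}. \citet{bolotin2010} give a general account, in which the Hessian is likewise divided by an operator built from its off-diagonal blocks. These formulas concern the symplectic map generated by the action, whereas the optimizer is in general dissipative. We do not invoke them.

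\textbf{Indefinite metrics.} Writing a dissipative system as a gradient system in an indefinite metric is a classical idea in circuit theory \citep{brayton1964}; see \citet{schaft2024} for a recent treatment. \Cref{sec:metric} is a discrete-time instance. We claim no priority for the rewriting itself, only for its use in this proof. Treating heavy ball and Nesterov momentum as members of one family is also standard \citep{lessard2016}.

\section{The Edge Coupling for Momentum}
\label{sec:coupling}

We first fix notation and state the theorem. We then rewrite momentum as gradient descent and read off the critical points.

\subsection{Heavy Ball and Nesterov Momentum}

Let $L:\R^d\to\R$ be $C^2$, let $\eta>0$, and let $0<\beta\le1$. The case $\beta=0$ is treated in \cref{sec:gd}. For a phase-space point $z=(w,m)$, define
\begin{equation}
\theta=w+\eta\alpha m,\qquad m^+=\beta m-\nabla L(\theta),\qquad T(z)=(w+\eta m^+,\;m^+).
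\label{eq:update}
\end{equation}
The choice $\alpha=0$ is heavy ball \citep{polyak1964}, for which $\theta=w$. The choice $\alpha=\beta$ is Nesterov momentum \citep{nesterov1983}. We use three positive constants:
\begin{equation}
\rho=\beta-\alpha(1-\beta),\qquad \tau=\eta(1+2\alpha),\qquad \kappa=\frac{1+\beta}{\tau}.
\end{equation}
Thus $(\rho,\tau)=(\beta,\eta)$ for heavy ball, and $(\rho,\tau)=(\beta^2,\eta(1+2\beta))$ for Nesterov momentum.

Primes refer to a second point $z'=(w',m')$. The phase-space couplings of \citet{regis2026} are
\begin{equation}
\cB(z,z')=L(\theta)+L(\theta')-\frac{1-\beta}{2\eta}\|w-w'\|^2-\beta\,(m-m')\cdot(w-w')-E,
\label{eq:B}
\end{equation}
where $E=\eta\beta\,m\cdot m'$ for heavy ball and $E=\frac12\eta\beta^2(\|m\|^2+\|m'\|^2)$ for Nesterov momentum. The position-space coupling is
\begin{equation}
\cA(\theta,\theta')=L(\theta)+L(\theta')-\frac\kappa2\|\theta-\theta'\|^2.
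\label{eq:A}
\end{equation}
The two-period Verlet action with time step $\Delta t$, and its phase-space version, are
\begin{align}
\cS(\theta,\theta')&=\frac{1}{\Delta t}\|\theta-\theta'\|^2-\Delta t\,\bigl[L(\theta)+L(\theta')\bigr],\label{eq:S}\\
\cS_{\mathrm{ph}}(\theta,p,\theta',p')&=(p-p')\cdot(\theta-\theta')-\Delta t\,\bigl[\tfrac12\|p\|^2+\tfrac12\|p'\|^2+L(\theta)+L(\theta')\bigr].\label{eq:Sph}
\end{align}

\subsection{The Main Theorem}
\label{sec:statement}

An \emph{orbit} will mean a pair $(z,z')$ with $z'=T(z)$ and $z=T(z')$. It is a fixed point if $z=z'$ and has period two otherwise. Write
\begin{equation*}
J=DT(z),\qquad J'=DT(z'),\qquad M=J'J.
\end{equation*}
The orbit is \emph{linearly stable} if every eigenvalue of $M$ has modulus less than one. For a symmetric matrix $X$, the inertia $\In(X)$ lists the numbers of positive, negative, and zero eigenvalues.

The following statement collects the main results of \citet[Sections 3--6 and Appendix B]{regis2026}.

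\begin{theorem}
For both heavy ball and Nesterov momentum, the following hold.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=2pt]
\item \textbf{Critical points.} We have $\nabla_z\cB=0$ if and only if $z'=T(z)$, and $\nabla_{z'}\cB=0$ if and only if $z=T(z')$. So the critical points of $\cB$ are exactly the orbits.
\item \textbf{Reduction.} With $\theta,\theta'$ held fixed, the unique stationary point of $\cB$ in the momenta is $m=-m'=(\theta-\theta')/\tau$, and the value there is $\cA(\theta,\theta')$. This puts the critical points of $\cA$ in bijection with the orbits.
\item \textbf{Determinant.} At every orbit,
\begin{equation*}
\det\nabla^2\cB=\rho^{2d}\det(M-I),\qquad \det\nabla^2\cA=(-\eta\tau)^{-d}\det(M-I).
\end{equation*}
\item \textbf{Inertia.} At every orbit, $\In(\nabla^2\cB)=\In(\nabla^2\cA)+(d,d,0)$. If the orbit is linearly stable, or more generally if $M$ has no eigenvalue in $[1,\infty)$, then
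\begin{equation*}
\In(\nabla^2\cB)=(2d,2d,0),\qquad \In(\nabla^2\cA)=(d,d,0).
\end{equation*}
\item \textbf{Action.} Let $\Delta t=\sqrt{2/\kappa}$. Then $\cA=-\cS/\Delta t$, and the pairs $(\theta,\theta')$ that come from orbits are exactly the two-periodic solutions of the Verlet scheme. The critical points of $\cS_{\mathrm{ph}}$ are obtained from those of $\cB$ by keeping $(\theta,\theta')$ and setting $(p,p')=\frac{\tau}{\Delta t}(m,m')$.
\end{enumerate}
\end{theorem}

\subsection{Momentum as Gradient Descent}
\label{sec:metric}

Define a symmetric matrix and a potential on phase space:
\begin{equation}
K=\begin{pmatrix}\frac{1-\beta}{\eta}I_d&\beta I_d\\[3pt] \beta I_d&\eta(\alpha-\beta)I_d\end{pmatrix},
\qquad
\Phi(z)=L(\theta)-\frac{\eta\rho}{2}\|m\|^2.
\label{eq:K}
\end{equation}
Neither has to be guessed: $K$ is the mixed derivative $\partial_z\partial_{z'}\cB$, and $\Phi(z)=\frac12\cB(z,z)$. Since $(1-\beta)(\alpha-\beta)-\beta^2=-\rho$, the matrix $K$ is indefinite and invertible, with $\det K=(-\rho)^d$.

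For both values of $\alpha$ we have $E=\frac{\eta\rho}{2}(\|m\|^2+\|m'\|^2)+\frac{\eta(\alpha-\beta)}{2}\|m-m'\|^2$. So \cref{eq:B} reads
\begin{equation}
\cB(z,z')=\Phi(z)+\Phi(z')-\tfrac12(z-z')^\top K(z-z').
\label{eq:B-metric}
\end{equation}
Next, put $g=\nabla L(\theta)$ and multiply the step in \cref{eq:update} by $K$:
\begin{equation}
K\bigl(z-T(z)\bigr)
=K\begin{pmatrix}\eta(g-\beta m)\\ g+(1-\beta)m\end{pmatrix}
=\begin{pmatrix}g\\ \eta\alpha g-\eta\rho m\end{pmatrix}
=\nabla\Phi(z).
\label{eq:gd-form}
\end{equation}
Thus $T(z)=z-K^{-1}\nabla\Phi(z)$. Momentum is gradient descent on $\Phi$ in the metric $K$, and $\cB$ is Litman's coupling with $K$ in place of $I/\eta$.

\subsection{Critical Points}
\label{sec:critical}

By \cref{eq:B-metric}, $\nabla_z\cB=\nabla\Phi(z)-K(z-z')$, and similarly for $z'$. Substituting \cref{eq:gd-form} gives, for all $z$ and $z'$,
\begin{equation}
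\nabla_z\cB=K\bigl(z'-T(z)\bigr),\qquad \nabla_{z'}\cB=K\bigl(z-T(z')\bigr).
\label{eq:key}
\end{equation}
Since $K$ is invertible, this proves (a).

\section{Separating Coordinates}
\label{sec:coordinates}

To pass between $\cB$ and $\cA$, we choose linear coordinates in which the momenta decouple from the positions.

\subsection{Completing the Square}

Let $u=\theta-\theta'$, $v=m-m'$, and $s=m+m'$. Substituting $w-w'=u-\eta\alpha v$ gives
\begin{equation*}
(z-z')^\top K(z-z')=\frac{1-\beta}{\eta}\|u\|^2+2\rho\,u\cdot v-\eta\rho(1+\alpha)\|v\|^2.
\end{equation*}
Also $\|m\|^2+\|m'\|^2=\frac12(\|v\|^2+\|s\|^2)$. Hence \cref{eq:B-metric} becomes
\begin{equation*}
\cB=L(\theta)+L(\theta')-\frac{1-\beta}{2\eta}\|u\|^2-\rho\,u\cdot v+\frac{\rho\tau}{4}\|v\|^2-\frac{\rho\eta}{4}\|s\|^2.
\end{equation*}
Complete the square in $v$ by setting $r=v-2u/\tau$. Since $\frac{1-\beta}{\eta}+\frac{2\rho}{\tau}=\kappa$, we obtain
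\begin{equation}
\cB=\cA(\theta,\theta')+\frac{\rho\tau}{4}\|r\|^2-\frac{\rho\eta}{4}\|s\|^2.
\label{eq:split}
\end{equation}

\subsection{The Reduced Coupling}

The linear map $P:(z,z')\mapsto(\theta,\theta',r,s)$ is composed of shears, a permutation, and the map $(m,m')\mapsto(m-m',m+m')$. It is therefore invertible, with $|\det P|=2^d$. By \cref{eq:split}, stationarity in the momenta means $r=s=0$, that is, $m=-m'=u/\tau$. There $\cB=\cA$, and the remaining criticality condition is $\nabla\cA=0$. This proves (b).

\Cref{eq:split} also gives $\nabla^2\cB=P^\top\diag\bigl(\nabla^2\cA,\frac{\rho\tau}{2}I_d,-\frac{\rho\eta}{2}I_d\bigr)P$. Taking determinants and applying Sylvester's law,
\begin{equation}
\det\nabla^2\cB=(-\rho^2\eta\tau)^d\det\nabla^2\cA,\qquad
\In(\nabla^2\cB)=\In(\nabla^2\cA)+(d,d,0).
\label{eq:transfer}
\end{equation}
It is thus enough to prove (c) and (d) for $\cB$.

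By the chain rule, any other smooth change of coordinates also preserves critical points and changes the Hessian there by a congruence. In particular, Regis states the Nesterov results in the coordinates $(\theta,m)$. This shear has determinant one and replaces $M$ by a similar matrix, so (c) and (d) read the same there.

\section{The Hessian and Linear Stability}
\label{sec:hessian}

The argument of this section uses only \cref{eq:key} and the fact that $K$ is symmetric and invertible. Let $n=2d$ be the size of $K$.

\subsection{Factoring the Hessian}

Differentiating \cref{eq:key} gives $\nabla^2\cB=Q(1)$, where
\begin{equation}
Q(t)=\begin{pmatrix}-tKJ&K\\ K&-tKJ'\end{pmatrix}
=\begin{pmatrix}0&K\\ K&0\end{pmatrix}\begin{pmatrix}I&-tJ'\\ -tJ&I\end{pmatrix}.
\label{eq:Q}
\end{equation}
So $Q(t)$ is the Hessian with its two diagonal blocks scaled by $t$. In particular, it is symmetric for real $t$.

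\subsection{Determinant}

The first factor in \cref{eq:Q} has determinant $(-1)^n(\det K)^2$. In the second, add $tJ'$ times the bottom row to the top row. The result is block triangular with diagonal blocks $I-t^2M$ and $I$. Therefore
\begin{equation}
\det Q(t)=(\det K)^2\det(t^2M-I).
\label{eq:det}
\end{equation}
Since $(\det K)^2=\rho^{2d}$, setting $t=1$ proves (c).

\subsection{Inertia}

Suppose that $M$ has no eigenvalue in $[1,\infty)$. By \cref{eq:det}, $Q(t)$ is nonsingular for $0\le t\le1$. Its eigenvalues are real and continuous in $t$, so none changes sign, and $\In Q(1)=\In Q(0)$. Conjugation by $\diag(I,-I)$ takes $Q(0)$ to $-Q(0)$, so $Q(0)$ has as many positive as negative eigenvalues. Hence $\In(\nabla^2\cB)=(n,n,0)$, which proves (d).

Balanced inertia does not imply stability (\cref{app:cubic}). The full Hessian does decide it: by \cref{eq:det}, an orbit is linearly stable \emph{if and only if} $Q(t)$ is nonsingular for every complex $t$ with $|t|\le1$.

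\subsection{Gradient Descent}
\label{sec:gd}

When $\beta=0$, the momenta drop out of \cref{eq:B}, and $\cB=\cA$ is Litman's coupling. \Cref{eq:key} then holds on $\R^d$ with $K=I_d/\eta$ and $T(w)=w-\eta\nabla L(w)$, so the argument above applies with $n=d$. The critical points of $\cA$ are the orbits of gradient descent. At each of them, $\det\nabla^2\cA=\eta^{-2d}\det(M-I_d)$, where $M$ is now $d\times d$. At a stable one, the inertia is $(d,d,0)$.

\section{The Verlet Action}
\label{sec:action}

It remains to prove (e). This step is already short in \citet{regis2026}, and we follow the same comparison.

\subsection{Position Space}

For $\Delta t^2=2/\kappa$, \cref{eq:A,eq:S} give $\cA=-\cS/\Delta t$. The Verlet scheme \citep{verlet1967} is
\begin{equation*}
\theta_{k+1}-2\theta_k+\theta_{k-1}=-\Delta t^2\,\nabla L(\theta_k).
\end{equation*}
A sequence alternating between $\theta$ and $\theta'$ solves it exactly when $\nabla L(\theta)=\kappa(\theta-\theta')=-\nabla L(\theta')$. These are the equations $\nabla\cA=0$, whose solutions correspond to the orbits by (b). The same holds at $\beta=0$, by \cref{sec:gd}.

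\subsection{Phase Space}

Completing the squares in \cref{eq:Sph} gives
\begin{equation*}
-\frac{1}{\Delta t}\cS_{\mathrm{ph}}=\cA(\theta,\theta')+\frac12\Bigl\|p-\frac{u}{\Delta t}\Bigr\|^2+\frac12\Bigl\|p'+\frac{u}{\Delta t}\Bigr\|^2.
\end{equation*}
Its critical points are given by $\nabla\cA=0$ and $p=-p'=u/\Delta t$. By (b), those of $\cB$ are given by $\nabla\cA=0$ and $m=-m'=u/\tau$. This proves (e) and completes the proof of the theorem. \qed

\section{Conclusion}

Heavy ball and Nesterov momentum are gradient descent in a constant indefinite metric, and their edge couplings are Litman's coupling in that metric. The relation between the Hessian and stability does not need the metric to be positive, so one short argument covers all three optimizers.

\paragraph{Future work.} The proof relies on $K$ being constant. It would be useful to know whether adaptive methods, whose preconditioner is part of the state, satisfy an analogue of \cref{eq:key}.

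\appendix
\crefalias{section}{appendix}
\crefalias{subsection}{appendix}

\section{Two Examples}

These examples show how far part (d) can be reversed. Neither is used in the proof of the theorem.

\subsection{The Cubic Loss}
\label{app:cubic}

Let $d=1$ and $L(\theta)=\kappa\theta^2+c\,(\theta^3/3-\theta)$ with $c\neq0$. Since $L'(\pm1)=\pm2\kappa$, the pair $(1,-1)$ is a critical point of $\cA$, and so it gives an orbit of period two. There,
\begin{equation*}
\nabla^2\cA=\begin{pmatrix}\kappa+2c&\kappa\\ \kappa&\kappa-2c\end{pmatrix},\qquad \det\nabla^2\cA=-4c^2<0.
\end{equation*}
The inertia is $(1,1,0)$ for every such $c$. By (c), the eigenvalues of $M$ satisfy $(\lambda_1-1)(\lambda_2-1)=4\eta\tau c^2$. If $\eta\tau c^2>1$, this product exceeds $4$, so one eigenvalue lies outside the closed unit disc. The orbit is then a balanced saddle that is unstable.

\subsection{Equal Endpoint Hessians}

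A min--max criterion for stability is stated by \citet[Appendix A.2]{regis2026} for antipodal orbits of a quartic loss, and by \citet[Section 3.4]{regischewi2026} for gradient descent with equal endpoint Hessians. We verify it at any orbit with $\nabla^2L(\theta)=\nabla^2L(\theta')=H$, assuming $\beta<1$.

The centered coupling $\Psi(\bar\theta,\delta)=\cA(\bar\theta+\delta,\bar\theta-\delta)$ has Hessian $\diag(2H,\,2H-4\kappa I_d)$ at such an orbit. Also $J'=J$, so $M=J^2$. In an eigenbasis of $H$, the matrix $J$ splits into one block for each eigenvalue $h$:
\begin{equation*}
\begin{pmatrix}1-\eta h&\eta b\\ -h&b\end{pmatrix},\qquad b=\beta-\eta\alpha h.
\end{equation*}
The characteristic polynomial $\chi$ of this block satisfies
\begin{equation*}
\chi(1)=\eta h,\qquad \chi(-1)=\tau(2\kappa-h),\qquad \chi(0)=b.
\end{equation*}
A real monic quadratic has both roots in the open unit disc exactly when $\chi(1)>0$, $\chi(-1)>0$, and $\chi(0)<1$. Here the first condition implies the third, since it gives $b\le\beta<1$. So the orbit is linearly stable if and only if $0\prec H\prec2\kappa I_d$, that is,
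\begin{equation*}
\nabla^2_{\bar\theta\bar\theta}\Psi\succ0\quad\text{and}\quad\nabla^2_{\delta\delta}\Psi\prec0.
\end{equation*}
For heavy ball, the assumption $\beta<1$ cannot be dropped: at $\beta=1$ every block has determinant one.

\end{document}
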